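# Tight quantum speedups for computing persistence, from sparse to dense complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gyurik, Schmidhuber, King, Dunjko and Hayakawa proved that deciding whether a given hole of a clique complex persists, in the form they call Harmonic Persistence, is $\mathsf{BQP}_1$-hard and lies in $\mathsf{BQP}$. We determine how much quantum computation this problem contains as a function of the number $n$ of vertices and the dimension $p$ of the hole. For $2\le p\le cn$, with $c$ a small constant, the answer is polynomial time on $\Theta(p\log(n/p))$ qubits. In particular, the problem is $\mathsf{BQP}$-complete on unweighted complexes. When the initial complex is sparse, it is complete for polynomial time on $O(\log^2 n)$ qubits, which answers a question of those authors. Unless elliptic-curve discrete logarithms take subexponential time, classical algorithms need time $\binom n{p+1}^{\Omega(1)}$ whenever $p$ grows within this range. This matches brute force up to the constant in the exponent, and it is $2^{\Omega(n)}$ when $p$ is linear in $n$.

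---

A graph on $n$ vertices can have $\binom n{p+1}$ cliques of size $p+1$. Classical algorithms in topological data analysis (TDA) study $p$-dimensional holes by linear algebra on all of these cliques. A quantum computer can hold a superposition of them in $\log\binom n{p+1}$ qubits. Since the work of Lloyd, Garnerone and Zanardi [2], a central question has been whether this compression gives a real advantage.

Gyurik et al. [1] gave strong evidence that it does. Their problem Harmonic Persistence takes a harmonic representative of a hole in a complex $K_1$ and asks how much of it stays harmonic in a larger complex $K_2$. Building on [3, 4], they showed that it is in $\mathsf{BQP}$ and that it is $\mathsf{BQP}_1$-hard for weighted clique complexes. Hayakawa [5] removed the weights. Whether $\mathsf{BQP}_1=\mathsf{BQP}$ is open [8], so these bounds are not known to match. The reductions also have two quantitative limitations.

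1. They store one qubit per two dimensions. A complex with polynomially many simplices has dimension $O(\log n)$, so they give no hardness when $K_1$ is sparse. Yet that is the case in which holes are easy to find. It is asked in [1] whether any advantage survives there, either for one hole or for a barcode.
2. They spend new vertices on every gate. Even if simulating $q^3$ gates on $q$ qubits takes time $2^q$, the resulting lower bound is at best $2^{O(n^{1/3})}$, far below the cost of brute force.

*Contributions.* We give a reduction that stores almost $\log(n/p)$ qubits in each dimension and reuses its vertices over time. When $p$ and $n/p$ both grow, it encodes a computation on $(1-o(1))\log\binom n{p+1}$ qubits. This is optimal, since the chain space has dimension at most $\binom n{p+1}$. The complexes are unweighted, the spectral gap is inverse polynomial, and the computation may have two-sided error.

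Together with a space-efficient algorithm, this classifies Harmonic Persistence by dimension (Theorem 1) and settles the sparse case (Corollary 1). It also ties the classical cost of the problem to that of state-vector simulation and of discrete logarithms (Theorems 2 and 3). Table I compares these results with earlier ones.

| Setting | Result | Reference |
|---|---|---|
| Weighted | $\mathsf{BQP}_1$-hard, in $\mathsf{BQP}$ | [1] |
| Unweighted, $\delta\le 1-n^{-a}$ with $a<1/3$ | $\mathsf{BQP}_1$-hard, in $\mathsf{BQP}$ | [5] |
| Unweighted, $\delta\le 1-c_0/n$ | $\mathsf{BQP}$-complete | Theorem 1 |
| Dimension at most $f(n)$ | complete for $O(f(n)\log n)$ qubits | Theorem 1 |
| Sparse $K_1$ | complete for $O(\log^2n)$ qubits | Corollary 1 |
| Growing $p\le n/c_1$ | classical time $\binom n{p+1}^{\Theta(1)}$ (conditional) | Theorem 2 |
| Bars of a sparse $K_1$ | quantum time $\mathrm{poly}(n)$, classical time $n^{\Theta(\log n)}$ (conditional) | Theorem 3 |

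*Table I. Results on Harmonic Persistence. Here $\delta$ is the overlap required of YES instances, and $c_0,c_1$ are absolute constants.*

*Organization.* Section I fixes notation. Section II states and proves the classification. Section III derives the classical lower bounds. Sections IV and V discuss the results and conclude. The appendices prove two auxiliary lemmas.

## I. Preliminaries

Logarithms are to base 2. All matrices in the reduction are real, so we use real coefficients. Passing to $\mathbb C$ changes no gap or overlap.

### A. Chains and harmonic subspaces

The clique complex $K=\mathrm{cl}(G)$ has the $(p+1)$-cliques of $G$ as its $p$-simplices. The oriented simplices form an orthonormal basis of the chain space, and we identify chains with cochains. We include the empty simplex in dimension $-1$, which has no effect in dimensions $p\ge1$.

Write $\partial$ for the boundary and $d_p=\partial_{p+1}^\dagger$ for the coboundary. On $n$ vertices, $\|d_p\|\le n$. The Laplacian and the harmonic subspace are
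$$\Delta_p=d_p^\dagger d_p+d_{p-1}d_{p-1}^\dagger,\qquad \mathcal H_p(K)=\ker\Delta_p\cong H_p(K).$$
A cycle is a boundary exactly when its projection onto $\mathcal H_p(K)$ is zero. A cocycle $\xi$ differs from its projection by a coboundary, so
$$\langle z,\xi\rangle=\langle z,\mathrm{proj}_{\mathcal H_p(K)}\xi\rangle\quad\text{for every cycle } z.\tag{1}$$

Let $\mu(A)$ be the least nonzero singular value of $A$. It is the largest number such that $\mathrm{dist}(x,\ker A)\le\|Ax\|/\mu(A)$ for all $x$. The least nonzero eigenvalue of $\Delta_p$ is
$$\gamma(\Delta_p)=\min\{\mu(d_{p-1}),\mu(d_p)\}^2.$$

### B. Joins and replicated vertices

The chain complex of a join is the tensor product of the chain complexes of its factors, and its Laplacian is the sum of theirs [4]. For a set $Y$ of at least two isolated vertices, the only nonzero Laplacian eigenvalue is $|Y|$. The kernel consists of the vectors in $\mathbb R^Y$ whose entries sum to zero.

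The next lemma is due to Hayakawa. Appendix A gives a short proof.

**Lemma 1** ([5]). *Form $\widehat G$ from $G$ by replacing each vertex $v$ with a clique of $m_v$ copies and joining all copies of adjacent vertices. Let the isometry $U$ send each simplex to the normalized sum of its lifts, and let $\Omega|\tau\rangle=\prod_{v\in\tau}\sqrt{m_v}\,|\tau\rangle$. The range of $U$ is invariant under the coboundary $\widehat d$ of $\mathrm{cl}(\widehat G)$ and under its adjoint, and $U^\dagger\widehat dU=\Omega d\Omega^{-1}$. On the orthogonal complement of this range, the Laplacian is at least $1$.*

### C. Subset states

A subset state is a uniform superposition over a set $S$ of oriented simplices. As in [1], $S$ is given as a disjoint union of polynomially many products $E^{(1)}\times\dots\times E^{(r)}$ of equal size. The factors of a product are lists of oriented edges on disjoint vertex sets. To cover even $p$, we also allow a factor to be a list of signed vertices.

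### D. Computation with few qubits

Circuits use the universal gate set $\{X,\mathrm{CNOT},\mathrm{Toffoli},H\otimes H\}$ [12]. They start in the all-zero state and end by measuring one qubit.

**Definition 1.** A promise problem is in $\mathsf{BQP}[q(n)]$ if a classical polynomial-time algorithm maps each input $x$ to a circuit on $O(q(|x|))$ qubits that accepts with probability at least $7/8$ on YES inputs and less than $1/8$ on NO inputs.

Completeness always refers to polynomial-time many-one reductions.

## II. Quantum complexity of persistent harmonics in a given dimension

Section II A states the problem and the main theorem, and Section II B proves it.

### A. Problem definitions

We study the problem of [1] on unweighted complexes.

**$\delta$-Harmonic Persistence**

**Input:**
1. Clique complexes $K_1=\mathrm{cl}(G_1)\subseteq K_2=\mathrm{cl}(G_2)$ on the same $n$ vertices.
2. A dimension $1\le p<n$.
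3. A subset state $|\sigma\rangle\in\mathcal H_p(K_1)$.

**Promises:**
1. $\gamma(\Delta_p^{K_2})\ge1/\mathrm{poly}(n)$.
2. The *overlap* $\|\mathrm{proj}_{\mathcal H_p(K_2)}|\sigma\rangle\|$ is either at least $\delta$ or less than $e^{-n}$.

**Output:** 1 in the first case and 0 in the second.

**Theorem 1.** *There is a constant $c_0$ such that the following holds for all $\delta\in[1/\mathrm{poly}(n),\,1-c_0/n]$. Let $f$ be nondecreasing and computable in polynomial time, with $2\le f(n)\le n$. Then $\delta$-Harmonic Persistence restricted to $p\le f(n)$ is $\mathsf{BQP}[f(n)\log n]$-complete. For constant $\delta$, hardness holds even when $G_1$ has only $2p+O(1)$ non-isolated vertices.*

*Without a restriction on $p$, the problem is $\mathsf{BQP}$-complete, even if NO instances must have overlap exactly zero.*

The sparse case follows.

**Corollary 1.** *Fix $\delta\in(0,1)$. Restricted to instances in which $K_1$ has polynomially many simplices, $\delta$-Harmonic Persistence is $\mathsf{BQP}[\log^2n]$-complete. Hardness holds even when $K_1$ has at most $2n$ simplices and $O(\log^2n)$ edges.*

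*Proof.* A $p$-simplex has $2^{p+1}$ faces, so the restriction forces $p=O(\log n)$. This gives containment. For hardness, take $f(n)=\max\{2,\lfloor\frac13\log n\rfloor\}$. Then $G_1$ has $O(\log n)$ non-isolated vertices, and $K_1$ has at most $n+2^{2p+O(1)}\le2n$ simplices for large $n$. ∎

So the sparse case has an efficient classical algorithm if and only if every polynomial-size circuit on $O(\log^2n)$ qubits can be decided efficiently by a classical algorithm.

### B. Proof of Theorem 1

The reduction accepts a circuit $V$ repeated $N$ times. Theorem 1 needs only $N=1$, and Section III uses larger $N$.

**Proposition 1.** *There is a constant $C$ with the following property. Let $V$ be a circuit with $s$ gates on $q$ qubits, and let $N=2^\nu$. Suppose the acceptance probability $\alpha$ of $V^N$ satisfies $\alpha\ge7/8$ or $\alpha<1/8$. Let $p,b,m,n$ be positive integers with*
$$n\ge C\,2^b(s+pb)+2m,\qquad \lambda:=pb-q-\nu\ge\log n+C.\tag{2}$$
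*In time $\mathrm{poly}(n)$ one can construct clique complexes $K_1\subseteq K_2$ on $n$ vertices and a subset state $|\sigma\rangle$ such that:*

*(a) $G_1$ has $2p+2m$ non-isolated vertices, and $|\sigma\rangle$ spans $\mathcal H_p(K_1)$.*

*(b) $\gamma(\Delta_p^{K_2})\ge(nN)^{-C}$.*

*(c) If $\alpha\ge7/8$, the overlap is at least $1-C/m$.*

*(d) If $\alpha<1/8$, the overlap is less than $e^{-n}$. If also $2^\lambda\alpha\in\mathbb Z$, it is zero.*

*Proof.* We write the computation as a linear system, split the system into equations that each act on one register of $b$ qubits, and impose those equations by attaching discs. Throughout the proof, "poly" means $(nN)^{O(1)}$, and implied constants do not depend on $C$.

*The linear system.* Divide $pb$ qubits into $q$ work qubits, a clock of $\nu$ qubits and a counter of $\lambda$ qubits. We use the following operators.

- $Z$ projects onto the all-zero state $|0\rangle$ of all $pb$ qubits.
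- $P$ projects the work qubits and the clock onto zero.
- $\Pi$ projects onto acceptance.
- On the clock, $J=\sum_{t<N-1}|t+1\rangle\langle t|$ and $T=|0\rangle\langle N-1|$.
- On the counter, $R$ adds one modulo $2^\lambda$, and $\Lambda=2^{-\lambda-3}\sum_kk\,|k\rangle\langle k|$.

Consider four unknown vectors subject to
$$\begin{aligned}u&=Zu,&\chi&=P\psi+JV\chi,\\ \chi'&=\Pi TV\chi+JV^\dagger\chi',\qquad&\psi&=u+4RP\,(TV^\dagger\chi'-\Lambda\psi).\end{aligned}\tag{3}$$

**Lemma 2.** *The solutions of (3) are the multiples of one solution of norm at most poly. This solution has $u=|0\rangle$ and $Z(\psi-u)=r|0\rangle$, where:*

- *if $\alpha\ge7/8$, then $|r|\ge1$;*
- *if $\alpha<1/8$, then $|r|\le2^{1-2^\lambda}$, and $r=0$ when $2^\lambda\alpha\in\mathbb Z$.*

*Vectors that satisfy (3) up to error $\eta$ lie within $\mathrm{poly}\cdot\eta$ of a solution.*

*Proof.* The inverse $(I-JV)^{-1}=\sum_{t<N}J^tV^t$ has norm at most $N$. On vectors whose clock is zero, $TV(I-JV)^{-1}$ acts as $V^N$. The same holds with $V^\dagger$ in place of $V$. Eliminating $\chi$ and $\chi'$ therefore gives
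$$PTV^\dagger\chi'=PV^{-N}\Pi V^NP\psi=\alpha P\psi.$$
The last equation of (3) becomes
$$(I-M)\psi=u,\qquad M=4R(\alpha-\Lambda)P.$$

The operator $M$ vanishes on $\ker P$. On the range of $P$, it sends the counter state $|k\rangle$ to $g_k|k+1\rangle$, where $g_k=4(\alpha-2^{-\lambda-3}k)$. If $\alpha\ge7/8$, then every $g_k\ge3$, so $\|(I-M)x\|\ge2\|x\|$ on that range. If $\alpha<1/8$, then every $|g_k|\le1/2$, so $\|M\|\le1/2$. In both cases $\|(I-M)^{-1}\|\le2$.

The first equation of (3) forces $u$ to be a multiple of $|0\rangle$. The norm bounds on the three inverses now give the claims about uniqueness, norm and approximate solutions.

Take $u=|0\rangle$ and put $\Gamma=\prod_kg_k$. Going once around the counter gives $\langle0|\psi\rangle=1+\Gamma\langle0|\psi\rangle$, so $r=\Gamma/(1-\Gamma)$. In the first case $\Gamma\ge3$. In the second case $|\Gamma|\le2^{-2^\lambda}$, and if $2^\lambda\alpha$ is an integer, the factor with $k=2^{\lambda+3}\alpha<2^\lambda$ is zero. ∎

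*Elementary equations.* For $j=1,\dots,p$, take a vertex set $Y_j=\{x^+,x^-:0\le x<2^b\}$, which we call register $j$. Let $W_j\subset\mathbb R^{Y_j}$ be the subspace of vectors whose entries sum to zero. It has a basis $\mathcal B_j$ consisting of
$$e_x=x^+-x^-\quad(x<2^b),\qquad e'_x=x^++x^--(x+1)^+-(x+1)^-\quad(x<2^b-1).$$
The $e_x$ are orthogonal to each other and to all $e'_x$. The spectral gap of a path on $2^b$ vertices then gives
$$\sum_{v\in\mathcal B_j}\langle v,w\rangle^2\ge4^{-b}\|w\|^2\qquad(w\in W_j).\tag{4}$$

Identify $e_x/\sqrt2$ with the $b$-qubit state $|x\rangle$. This embeds the $pb$ qubits isometrically as a subspace $\mathcal L$ of $W=W_1\otimes\dots\otimes W_p$. Let $Q_j$ project register $j$ onto the span of the $e'_x$. A *matrix unit* is an operator $|a\rangle\langle a'|$ on one qubit of some register $j$, extended by zero on the range of $Q_j$.

An *elementary equation* in unknowns $\varphi_t\in W$ has one of the forms
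$$\varphi_t=E\varphi_{t'},\qquad\varphi_t=\varphi_{t'}\pm\varphi_{t''},\qquad2\varphi_t=\varphi_{t'},\qquad\varphi_t=0,\qquad Q_j\varphi_t=0,$$
where $E$ is a matrix unit. We use the first three forms as *assignments*, each defining a new unknown from earlier ones. Assignments compute the operators of (3) as follows.

- *Gates.* Expand a gate as $\sum G_{aa'}|a\rangle\langle a'|$, where each term is a product of matrix units on all the qubits of the gate. The coefficients lie in $\{0,1,\pm\frac12\}$, so $O(1)$ assignments suffice. On all of $W$, the result is the gate extended by zero, which has norm 1. The operators $V$ and $V^\dagger$ are chains of such blocks.
- *Projectors.* Each of $Z$, $P$ and $\Pi$ is a product of matrix units.
- *Shifts.* Number the clock bits from the least significant. Put $z_0=\varphi$ and $z_i=|0\rangle\langle1|_i\,z_{i-1}$. Then $J\varphi=\sum_i|1\rangle\langle0|_i\,z_{i-1}$ and $T\varphi=z_\nu$. The operator $R$ is the sum of the two corresponding operators on the counter.
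- *The operator $\Lambda$.* Starting from $z_0=0$, iterate $z_i=\frac12(z_{i-1}+|1\rangle\langle1|_i\,\varphi)$ over the counter bits. Then halve three times.

Each routine consists of chains of contractions and sums of their outputs. So it amplifies errors in its input or in its assignments by at most a polynomial factor.

The system $\mathcal E$ starts with the four unknowns $u,\psi,\chi,\chi'$, and imposes $Q_j\varphi=0$ on each of them for every $j$. For each equation of (3), it computes the difference of the two sides and sets that difference to zero. Finally, it computes
$$y_0=Z(\psi-u),\qquad y_i=y_{i-1}+y_{i-1}\quad(1\le i\le L+1),\qquad\varphi_{t_\pm}=\pm(y_{L+1}-y_L).\tag{5}$$
The integer $L=O(\log(nN))$ is fixed in Lemma 5. By (2) we have $L=O(pb)$, so $\mathcal E$ has $O(s+pb)$ unknowns and equations.

**Lemma 3.** *The solutions of $\mathcal E$ are the multiples of one solution $\varphi^*$, in which $u=|0\rangle$ and $\varphi^*_{t_\pm}=\pm2^Lr|0\rangle$. Vectors that satisfy $\mathcal E$ up to error $\eta$ lie within $\mathrm{poly}\cdot\eta$ of a solution.*

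*Proof.* The assignments consist of a constant number of the routines above, followed by the doublings in (5), which amplify errors by $O(2^L)$. The total amplification is therefore poly.

In an approximate solution, the four initial unknowns lie within $\sqrt p\,\eta$ of $\mathcal L$. Project them onto $\mathcal L$ and redo all assignments exactly. This moves every unknown by at most $\mathrm{poly}\cdot\eta$, so (3) holds up to error $\mathrm{poly}\cdot\eta$. Apply Lemma 2 and redo the assignments once more. Taking $\eta=0$ gives the first claim. ∎

*The complex.* Let $Y_0$ contain one vertex $t$ for each unknown $\varphi_t$, and one further vertex $*$. Let $W_0\subset\mathbb R^{Y_0}$ be the sum-zero subspace. Begin with the join
$$B=Y_0*Y_1*\dots*Y_p,$$
which is the clique complex of a complete multipartite graph. By Section I B, its only harmonic space is $W_0\otimes W$, in the top dimension $p$. Its nonzero Laplacian eigenvalues are at least 1.

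Every equation of $\mathcal E$ reads $\sum_tA_t\varphi_t=0$, with all $A_t$ acting on a single register $j$. If the $A_t$ are scalars, take $j=1$. For each $v\in\mathcal B_j$, form the integer 1-cycle
$$z=\sum_t(t-*)\otimes A_t^\dagger v\tag{6}$$
in the complete bipartite graph $Y_0*Y_j$. Discard it if it is zero.

Each $A_t^\dagger v$ is an integer multiple of a basis vector, and the absolute values of these integers sum to at most 3. Each basis vector is a sum of at most two differences of vertices. Hence $z$ is a sum of at most six oriented 4-cycles through $*$. Concatenate them and cancel backtracking, also cyclically. The result is a closed walk $c_1,\dots,c_l$ that represents $z$, with $4\le l\le24$ and $c_i\ne c_{i+2}$. Here indices are taken modulo $l$.

For each such walk, add *private* vertices $w_1,\dots,w_l,o$. Join $w_i$ to $c_i$, $c_{i+1}$, $w_{i+1}$ and $o$. Also join every one of these private vertices to all vertices of the registers other than $Y_0$ and $Y_j$. Private vertices of different walks are not adjacent. Let $K$ be the clique complex of the resulting graph.

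Since $c_i\ne c_{i+2}$, the only common neighbor of $w_i$ and $w_{i+1}$ in $Y_0\cup Y_j$ is $c_{i+1}$. Leaving the other registers aside, the maximal cliques that contain a private vertex are therefore the $3l$ triangles
$$\{w_i,c_i,c_{i+1}\},\qquad\{w_i,w_{i+1},c_{i+1}\},\qquad\{o,w_i,w_{i+1}\}.$$
They form a triangulated disc $D$ attached along the walk. No two interior simplices of $D$ are identified, even if the walk repeats vertices. Every simplex of $K$ outside $B$ is the join of an interior simplex of exactly one disc with a simplex, possibly empty, of the other $p-1$ registers.

**Lemma 4.** *We have $\dim H_p(K)=1$, and both $\mu(d_{p-1})$ and $\mu(d_p)$ are at least $1/\mathrm{poly}$.*

*Proof.* Write a cochain as $(x,y)$, with $x$ supported on $B$ and $y$ outside $B$. Then
$$d(x,y)=(d_Bx,\;Fx+d_{\rm rel}\,y),\qquad\|F\|\le n.$$
The relative complex is an orthogonal sum over the discs. Each summand is the tensor product of the complex of $(D,\partial D)$ with the complexes of the other $p-1$ registers. There are finitely many types of disc, so the nonzero singular values of $d_{\rm rel}$ are at least a constant $\kappa>0$. The only harmonic space of a summand is
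$$[D]\otimes\bigotimes_{i\ne0,j}W_i,$$
in the top dimension $p+1$. Here $[D]$ is the sum of the coherently oriented triangles of $D$.

Let $\Theta$ be the restriction of $F$ to $W_0\otimes W$, followed by projection onto these harmonic spaces. The long exact sequence of the pair $(K,B)$ gives $H^p(K)\cong\ker\Theta$.

For $h\in W_0\otimes W$, let $\varphi_t\in W$ be the contraction of $h$ with $t-*$. The map $h\mapsto(\varphi_t)_t$ is a bijection with singular values in $[1,\sqrt n]$. In $K$ we have $\partial[D]=z$. So the component of $\Theta h$ at the disc for (6) equals $\pm(3l)^{-1/2}$ times the contraction of $\sum_tA_t\varphi_t$ with $v$. By (4) and Lemma 3, $\ker\Theta$ is one-dimensional and $\mu(\Theta)\ge1/\mathrm{poly}$.

Now let $(x,y)$ be a $p$-cochain with $\|d(x,y)\|=\eta$. Subtracting a coboundary changes neither $\eta$ nor the distance to $\ker d$, so we may assume $x\in W_0\otimes W$. Then $\|\Theta x\|\le\eta$, and some $x_0\in\ker\Theta$ lies within $\eta/\mu(\Theta)$ of $x$. The vector $Fx_0+d_{\rm rel}\,y$ has norm at most $\eta+n\eta/\mu(\Theta)$. It has top dimension and no harmonic part, so it equals $d_{\rm rel}\,y'$ for some $y'$ with $\|y'\|\le\mathrm{poly}\cdot\eta$. Thus $(x_0,y-y')$ is a cocycle within $\mathrm{poly}\cdot\eta$ of $(x,y)$.

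Finally, let $(x,y)$ be a $(p-1)$-cochain with $\|d(x,y)\|=\eta$. The complex $B$ has no cohomology in this dimension, so after subtracting a coboundary we have $\|x\|\le\eta$. Then $\|d_{\rm rel}\,y\|\le(n+1)\eta$, so $y$ lies within $(n+1)\eta/\kappa$ of some $y_0\in\ker d_{\rm rel}$. The pair $(0,y_0)$ is the required nearby cocycle. ∎

*The instance.* Form $G_2$ by replacing each of the two vertices $t_+$ and $t_-$ with $m$ copies, as in Lemma 1. This uses $O(2^b(s+pb))+2m$ vertices. Add isolated vertices to reach $n$, which does not change $\Delta_p$.

No simplex of $K$ contains both $t_+$ and $t_-$, so $I\le\Omega\le\sqrt m\,I$. Hence $\mu(\Omega d\Omega^{-1})\ge\mu(d)/\sqrt m$. Lemmas 1 and 4 now give (b), and they show that $\dim\mathcal H_p(K_2)=1$.

Let $G_1$ keep only the edges of $G_2$ among the copies of $t_\pm$ and the $2p$ vertices $0^\pm$ of the registers. Before replication, these vertices span a join of $p+1$ pairs of points, which is a $p$-sphere. Its unit fundamental cycle is
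$$\sigma_0=\tfrac1{\sqrt2}(t_+-t_-)\otimes|0\rangle.$$
Since $\Omega\sigma_0=\sqrt m\,\sigma_0$, Lemma 1 shows that $|\sigma\rangle=U\sigma_0$ spans $\mathcal H_p(K_1)$. It is a subset state consisting of a single product. For odd $p$, pairing its factors writes it using edge lists only. This proves (a).

**Lemma 5.** *For a suitable $L=O(\log(nN))$, statements (c) and (d) hold.*

*Proof.* We extend $x=\sum_tt\otimes\varphi^*_t$ from $B$ to a cocycle $\xi$ of $K$.

Fix a disc on register $j$. Regard $x$ as a 1-cochain on $Y_0*Y_j$ with values in $\bigotimes_{i\ne0,j}W_i$. Because $\varphi^*$ solves $\mathcal E$, the values of $x$ along the walk sum to zero. They therefore extend to a 1-cocycle on $D$, by a linear map that depends only on $l$. Each $w_i$ has exactly one neighbor in $Y_0$. By adding the coboundary of a function on the $w_i$, we make the extension vanish on the edges to those neighbors.

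This defines $\xi$ on joins of an interior edge with one vertex from each other register. Set $\xi=0$ on the remaining $p$-simplices outside $B$. Every $(p+1)$-simplex is the join of a disc triangle with one vertex from each other register, so $d\xi=0$.

Outside $B$, the cocycle $\xi$ vanishes on all simplices that contain $t_+$ or $t_-$. Consequently
$$\Omega\xi=a\,\sigma_0+\zeta,\qquad a=\sqrt{2m}\;2^Lr,$$
where $\zeta$ is the part of $\xi$ on simplices that avoid $t_\pm$.

The walks of a single equation traverse each edge at a vertex $t$ only $O(1)$ times, and $x$ vanishes on the edges at $*$. If $\varphi_t$ occurs in $\deg(t)$ equations, it follows that
$$\|\zeta\|^2\le O(1)\sum_t\deg(t)\,\|\varphi_t^*\|^2\le C_14^Lr^2+(nN)^{C_1}$$
for a constant $C_1$ that does not depend on $L$. The first term covers the unknowns named in (5), which have bounded degree and geometrically growing norms. The second covers all other unknowns. Let $L$ be the least integer with $4^L\ge(nN)^{C_1}$.

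By Lemma 1, $U\Omega\xi$ is a cocycle of $K_2$. Let $h$ be its harmonic projection, and let $t_u$ be the vertex of the unknown $u$. Equation (1), applied to the cycle $(t_u-*)\otimes|0\rangle$, gives $\|h\|\ge1/\sqrt2$. In particular, $h$ spans $\mathcal H_p(K_2)$. Applied to $|\sigma\rangle$, it gives $\langle\sigma,h\rangle=a$. So the overlap equals $|a|/\|h\|$.

If $\alpha\ge7/8$, then $|r|\ge1$, and
$$\|h\|^2\le a^2+\|\zeta\|^2\le a^2\Big(1+\frac{C_1+1}{2m}\Big).$$
This gives (c). If $\alpha<1/8$, the overlap is at most $\sqrt2\,|a|\le2^{O(n)}\,2^{-2^\lambda}$. Since $2^\lambda\ge2^Cn$, this is less than $e^{-n}$ for large $C$. The overlap is zero whenever $r=0$. ∎

This completes the proof of Proposition 1. ∎

For containment, we run the algorithm of [1] on a compact encoding of simplices, following the idea of [10].

**Proposition 2.** *For $\delta\ge1/\mathrm{poly}(n)$, $\delta$-Harmonic Persistence is decided by a circuit on $O(p\log(2n/p))$ qubits that can be constructed in polynomial time. It is also decided classically in time $\binom n{p+1}\mathrm{poly}(n)$.*

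*Proof.* Split the vertices into at most $p$ intervals of length $2^{\lceil\log(n/p)\rceil}$. Encode a set of at most $p+2$ vertices by listing, in vertex order, the offset of each vertex within its interval. Append the number of its vertices in each interval, in unary. This takes $O(p\log(2n/p))$ bits, a quantity that also dominates $\log n$.

Inserting or deleting a vertex, testing for a clique, and computing an orientation sign need only sorting, counting and table lookup. They therefore have Boolean circuits of depth $O(\log n)$. By Barrington's theorem [16], each output bit can be computed by a polynomial-size reversible circuit with $O(1)$ ancillas.

To prepare $|\sigma\rangle$, create a uniform superposition over the choice of a product and of one entry from each of its lists. The lists use disjoint vertex sets, so by concavity of the logarithm these indices occupy $O(p\log(2n/p))$ bits. The conversions from indices to encoded sets and back also have logarithmic depth. We can thus compute the set, apply its sign, and erase the indices.

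For a vertex $v$, let $H_v$ send $|\tau\rangle$ to $|\tau\,\triangle\,\{v\}\rangle$ with the incidence sign, provided both sets are cliques with between $p$ and $p+2$ vertices. Otherwise let it send $|\tau\rangle$ to zero. Each $H_v$ is Hermitian and 1-sparse, and the square of $H=\sum_vH_v$ restricts to $\Delta_p^{K_2}$ on $p$-chains. A product formula simulates $H$ for polynomial time and to inverse-polynomial error, using a constant number of set registers [17].

The spectral measure of $|\sigma\rangle$ under $H$ has the squared overlap as its mass at zero. It has no other mass in $(-\sqrt\gamma,\sqrt\gamma)$. Phase estimation followed by amplitude estimation [18] finds this mass to inverse-polynomial accuracy with $O(\log n)$ further qubits. Compiling into our gate set adds $O(1)$ qubits [12].

Classically, store $|\sigma\rangle$ as an explicit vector and apply $I-\Delta_p^{K_2}/(2n^2)$ to it $\mathrm{poly}(n)/\gamma$ times. ∎

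*Proof of Theorem 1.* Containment is Proposition 2.

For hardness, an input of length $\ell$ gives a circuit with $s=\mathrm{poly}(\ell)$ gates on $q=O(f(\ell)\log\ell)$ qubits. Apply Proposition 1 with
$$N=1,\qquad p=f(\ell),\qquad b=\lceil c\log\ell\rceil,\qquad n=2\lceil C\rceil\,2^b(s+pb).$$
Then $\log n=b+O(\log\ell)$, so $\lambda-\log n=(p-1)b-q-O(\log\ell)$. Since $p\ge2$, condition (2) holds for a large constant $c$ and every $m\le n/4$. Also $n=\mathrm{poly}(\ell)$ and $p\le f(n)$. Take $m=\lceil C/(1-\delta)\rceil$ if $\delta$ is constant, and $m=\lfloor n/4\rfloor$ otherwise. This works with $c_0=8C$.

For an arbitrary $\mathsf{BQP}$ circuit, $4^s\alpha$ is an integer. Take $b=1$, and take $p=\mathrm{poly}(\ell)$ large enough that (2) holds and $\lambda\ge2s$. By (d), NO instances then have overlap zero. ∎

## III. The classical cost of persistence

Polynomial-time reductions do not preserve exponents, but the parameters of Proposition 1 are tight enough to do so. Section III A states the results, and Sections III B and III C prove them.

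### A. Problem definitions

We compare persistence with two problems.

**Repeated Circuit** (with a constant $c$)

**Input:** A circuit $V$ on $q$ qubits with at most $cq$ gates, and a power of two $N\le q^c$.

**Promise:** $V^N$ accepts with probability at least $7/8$ or less than $1/8$.

**Output:** Which of the two cases holds.

**Elliptic-Curve Discrete Logarithm**

**Input:** An elliptic curve over a $k$-bit prime field, a point $g$ of known prime order $\rho$, and a multiple $g'$ of $g$.

**Output:** The integer $0\le a<\rho$ with $g'=ag$.

State-vector simulation solves the first problem in time $2^q\,\mathrm{poly}(q)$. The best known classical algorithms for the second take about $2^{k/2}$ steps on general curves, and elliptic-curve cryptography assumes that the problem needs time $2^{\Omega(k)}$.

**Theorem 2.** *There is a constant $c_1$ such that the following holds. Fix $\delta\in(0,1)$ and $\theta>0$. Let $p=p(n)\to\infty$ be computable in polynomial time, with $p(n)\le p(n+1)\le p(n)+1$. Suppose a randomized classical algorithm solves $\delta$-Harmonic Persistence in dimension $p(n)$, with gap $\gamma$, in time*
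$$\binom n{p+1}^{\theta}\,\mathrm{poly}(n,1/\gamma).$$

*(a) If $p\le n/c_1$ for large $n$, then Elliptic-Curve Discrete Logarithm can be solved classically in time $2^{(c_1\theta+o(1))k}$.*

*(b) If $p=o(n)$, then for every $c$, Repeated Circuit can be solved classically in time $2^{(\theta+o(1))q}$.*

Under the cryptographic assumption, part (a) with $p=\lfloor n/c_1\rfloor$ separates quantum time $\mathrm{poly}(n)$ from classical time $2^{\Omega(n)}$. By part (b), any improvement on the exponent $\theta=1$ of Proposition 2 would improve state-vector simulation exponentially.

The next problem has no hole in its input.

**Sparse-Start Barcode**

**Input:** Clique complexes $K_1\subseteq\dots\subseteq K_l$ on $n$ vertices, where $K_1$ has $\mathrm{poly}(n)$ simplices, and a dimension $p\ge1$.

**Promises:** For each $j\ge2$, we have $\gamma(\Delta_p^{K_j})\ge1/\mathrm{poly}(n)$, and the nonzero singular values of the projection $\mathcal H_p(K_1)\to\mathcal H_p(K_j)$ are at least $1/\mathrm{poly}(n)$.

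**Output:** The persistent Betti numbers $\beta_p^{1,j}$ for all $j$. These determine the death times of all $p$-dimensional bars alive in $K_1$.

**Theorem 3.** *Sparse-Start Barcode can be solved in quantum polynomial time, and classically in time $n^{O(\log n)}$. A classical algorithm with running time $n^{o(\log n)}$ would solve Elliptic-Curve Discrete Logarithm in time $2^{o(k)}$.*

Both proofs use the following form of Shor's algorithm, which we derive in Appendix B.

**Lemma 6.** *Given an instance of Elliptic-Curve Discrete Logarithm and a bit position, one can construct in polynomial time a circuit $V$ with $O(k)$ gates on $O(k)$ qubits, and a power of two $N=\mathrm{poly}(k)$, with the following property. The circuit $V^N$ accepts with probability at least $7/8$ if that bit of $a$ is 1, and with probability 0 otherwise.*

### B. Proof of Theorem 2

Take $m=\lceil C/(1-\delta)\rceil$ throughout. When $p\to\infty$ and $p\le n/2$, we have
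$$\log n=o\big(p\log(n/p)\big),\qquad\log\binom n{p+1}=(p+1)\big(\log(n/p)+O(1)\big).\tag{7}$$

(a) Apply Lemma 6, so that $s,q,\nu=O(k)$. Put $b=\lfloor\frac12\log(n/p)\rfloor$, and take the least $n$ with $pb\ge4\max\{s,q,\nu,k\}$. Since $p$ grows in steps of at most one, minimality gives $pb=O(k)$.

If $c_1$ is large, then
$$C2^b(s+pb)\le2Cpb\sqrt{n/p}\le n/2.$$
By (7), we also have $\lambda\ge pb/2\ge\log n+C$ for large $k$. So Proposition 1 applies. Its instance has $\log\binom n{p+1}=O(k)$ and $\mathrm{poly}(n,1/\gamma)=2^{o(k)}$. Run the assumed algorithm $O(\log k)$ times for each bit of $a$ and take majorities.

(b) Put $b=\lfloor\log(n/p)-2\log\log(n/p)\rfloor$, and take the least $n$ with $pb\ge q+\nu+\log n+C$. Since $s\le cq\le cpb$,
$$2^b(s+pb)\le\frac{(c+1)\,n}{\log(n/p)}=o(n).$$
So (2) holds for large $q$.

By (7), $pb-\log n=(1-o(1))\log\binom n{p+1}$, and the ratio of consecutive values of this quantity tends to 1. Since $\nu=O(\log q)$, minimality gives $\log\binom n{p+1}=(1+o(1))q$. Again $\mathrm{poly}(n,1/\gamma)=2^{o(q)}$, and the claim follows. ∎

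### C. Proof of Theorem 3

If $K_1$ has no $p$-simplex, all outputs are zero. Otherwise $p=O(\log n)$, and Gaussian elimination takes time $n^{O(\log n)}$.

For the quantum algorithm, list the simplices of $K_1$ and compute an orthonormal basis $h_1,\dots,h_\beta$ of $\mathcal H_p(K_1)$ classically. These vectors and their linear combinations have polynomial support, so they can be prepared efficiently. By polarization, the procedure of Proposition 2 estimates every entry $\langle h_i,\mathrm{proj}_{\mathcal H_p(K_j)}h_{i'}\rangle$ to any inverse-polynomial accuracy. This matrix has rank $\beta_p^{1,j}$, and its nonzero eigenvalues are at least $1/\mathrm{poly}(n)$. The estimates therefore determine the rank.

For the lower bound, combine Lemma 6 with Proposition 1. Take $p=\lceil\sqrt k\rceil$, take $b=cp$ for a large integer constant $c$, and take $m=\lceil2C\rceil$. Condition (2) then holds with $n=2^{\Theta(\sqrt k)}$, and $K_1$ has $\mathrm{poly}(n)$ simplices. The unique $p$-dimensional hole of $K_1$ has overlap at least $1/2$ or exactly 0. So the promises hold, and $\beta_p^{1,2}$ equals the desired bit of $a$. Finally, $n^{o(\log n)}=2^{o(k)}$. ∎

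## IV. Discussion

### A. On the scope of the results

The completeness results are unconditional. The classical lower bounds depend on the hardness of the two problems in Section III A. All statements concern worst-case graphs.

Harmonic Persistence allows a NO instance to have a tiny nonzero overlap, in which case the homology class formally survives. Our reduction uses this allowance only for two-sided error in restricted dimension. The hole becomes an actual boundary in the NO instances for one-sided error, including those from discrete logarithms, and in the NO instances for $\mathsf{BQP}$ in unrestricted dimension.

### B. Related works

Encoding states as cycles of a join, and constraints as fillings, is due to Crichigno and Kohler [3] and King and Kohler [4]. Our discs are two-dimensional versions of their gadgets. Berry et al. [11] studied complete multipartite graphs for their large Betti numbers and gaps.

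The closest work is Hayakawa's [5]. Lemma 1 is his, and Lemma 4 follows his method of bounding the gap through relative chains. His construction has size linear in the number of qubits and Hamiltonian terms, uses two dimensions per qubit, and restores constant overlap by replicating every register vertex. We use large registers and let each constraint touch only one of them. We also amplify inside the linear system, so only two vertices are replicated.

The inverse $(I-JV)^{-1}$ is a form of the history construction of Harrow, Hassidim and Lloyd [13]. Counters with geometrically varying amplitudes appear in [14]. The use of exactly representable acceptance probabilities goes back to [15]. Grewal and Rudolph [8] close such a geometric history into a cycle using a value supplied by a prover. In Lemma 2 there is no prover, and the counter runs through all candidate values.

Other work treats different problems. Normalized persistence is studied in [6] and is $\mathsf{BQP}_1$-hard by [7]. A symmetry-resolved overlap problem is shown to be $\mathsf{BQP}$-complete in [9].

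### C. Future work

Our reduction does not cover $p=1$, nor $p$ close to $n/2$. It is also open whether NO instances can always be given overlap exactly zero without increasing the dimension. Finally, $K_2$ is dense in our instances even when $K_1$ is sparse. It would be useful to know which natural filtrations pass from sparse to dense while keeping an inverse-polynomial gap.

## V. Conclusion

In dimension $p$ on $n$ vertices, Harmonic Persistence captures polynomial-time quantum computation on $\Theta(p\log(n/p))$ qubits. The general problem is therefore $\mathsf{BQP}$-complete. If elliptic-curve discrete logarithms are exponentially hard, the quantum speedup is superpolynomial for sparse initial complexes, and it is exponential in the number of vertices for holes of linear dimension.

## Appendix A: Proof of Lemma 1

The chain space of $\mathrm{cl}(\widehat G)$ is the subspace
$$\bigoplus_{\tau\in\mathrm{cl}(G)}\ \bigotimes_{v\in\tau}{\textstyle\bigwedge}^{\ge1}\,\mathbb R^{m_v}$$
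of the exterior algebra on all copies. The coboundary is the wedge product with the sum of all copies, followed by projection onto this subspace.

In each $\mathbb R^{m_v}$, choose an orthonormal basis whose first vector $f_v$ is the normalized all-ones vector. The subspace is unchanged, and $\widehat d$ becomes the projected wedge product with $\sum_v\sqrt{m_v}\,f_v$. So $\widehat d$ and its adjoint both preserve the set of basis vectors other than the $f_v$ that occur in a monomial.

The sector in which this set is empty is the range of $U$. There $\widehat d$ acts as $\Omega d\Omega^{-1}$.

In any other sector, the set contains a vector from some $\mathbb R^{m_v}$. Adding or removing $f_v$ then leaves $\tau$ unchanged. Hence the contraction $\iota$ with $f_v$ satisfies $\iota\widehat d+\widehat d\iota=\sqrt{m_v}$ and $\iota\iota^\dagger+\iota^\dagger\iota=I$ on the sector. By the Cauchy–Schwarz inequality,
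$$\sqrt{m_v}\,\|x\|^2=\langle\iota^\dagger x,\widehat dx\rangle+\langle\widehat d^\dagger x,\iota x\rangle\le\|x\|\,\langle x,\widehat\Delta x\rangle^{1/2}.$$
So $\widehat\Delta\ge m_v\ge1$ on the sector. ∎

## Appendix B: Proof of Lemma 6

We first describe a circuit with $\mathrm{poly}(k)$ gates on $O(k)$ qubits, given by a fixed program of nested loops. It begins by writing the instance into registers.

Modular addition, multiplication and inversion have reversible circuits of this kind with $O(k)$ workspace [20]. They consist of $O(k)$ rounds of integer additions, comparisons and shifts, with $O(1)$ bits recorded per round. The group law, including its exceptional cases, takes $O(1)$ field operations. The map $(g_1,g_2)\mapsto(g_1,g_1+g_2)$ can then be applied in place, by computing the sum and erasing $g_2$ with a subtraction.

To compute a multiple $xg$ without a table of precomputed points, we use Fibonacci numbers $F_i$ as in [21]. The pairs $(F_i,F_{i+1})$ and $(F_ig,F_{i+1}g)$ can be stepped up or down in place. Step them up for $O(k)$ rounds, until $F_i$ exceeds every possible $x$. Then step them down. In each round, record whether $F_i$ is at most the current value of $x$. If it is, subtract $F_i$ from $x$ and add $F_ig$ to an accumulator. Finally, copy the accumulator and run these steps backward.

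Shor's algorithm [19] applies phase estimation with $k+O(1)$ bits to the translations by $g$ and by $g'$. It obtains approximations to $j/\rho$ and $ja/\rho$ modulo 1, for a uniformly random $j$. Rounding and one division modulo $\rho$ give $a$ with probability at least $0.95$, provided $\rho$ exceeds a constant. Smaller $\rho$ are handled classically. The Fourier transforms need only $O(\log k)$ distinct rotations [22]. Each can be approximated by $\mathrm{polylog}(k)$ gates of our set [12], with total error below $0.01$.

The circuit then checks, with classical gates and fresh ancillas, that the candidate $a'$ satisfies $a'<\rho$ and $a'g=g'$, and that its chosen bit is 1. It accepts only if all checks pass. This gives the required acceptance probabilities.

It remains to write this circuit as $V^N$. Pad the loops with idle steps, so that a position $t$ in the circuit is a concatenation of $O(1)$ loop indices and branch labels. The padded length $N$ is a power of two and is $\mathrm{poly}(k)$. The gate at position $t$ is computed from $t$ by a Boolean circuit of size $O(k)$. That circuit consists of a table for the instance, a table for the rotations, and arithmetic on $O(\log k)$-bit indices.

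The circuit $V$ keeps $t$ in a register and reserves a slot of at most three qubits for each type of gate. It performs these steps:

1. Compute the gate at position $t$ and decode its addresses into unary.
2. Swap the addressed qubits into the slot for that gate type.
3. Apply each of the four gates to its own slot.
4. Undo steps 2 and 1, and increment $t$.

The register $t$ is always in a basis state, so the unused slots remain unentangled with the data. Thus $V$ has $O(k)$ gates on $O(k)$ qubits, and $V^N$ carries out the whole circuit. ∎
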